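\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MRCA}{\operatorname{MRCA}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\spear}{\operatorname{sp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Greg}{\mathcal G^{reg}}

\title[Species trees from recombining genomes]{Identifiability of species trees from recombining genomes under GTR mixtures without a clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Log-det distances identify an ultrametric species tree under mixtures of clocklike time-reversible substitution processes. Once rates may differ among lineages, site pattern frequencies can lose all information about the tree. We prove that the arrangement of sites along a genome retains it. The model is the multispecies coalescent with recombination, with one haploid genome from each of at least three taxa. Sites draw their substitution processes from an unknown mixture of general time-reversible (GTR) classes with edge-dependent rates, independently of the genealogy and, beyond a finite distance, of each other. If the recombination rate is a known constant, then the rooted species tree, every edge length in generations, and every population size function are identifiable. If the mixture and the recombination rate switch along the genome according to a finite Markov chain, at a rate of at most one per site, then the distribution of rooted gene tree topologies is still identifiable, on any species network. Neither result needs a molecular clock, a bound on the number of classes, or generic parameters.
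\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This work shows that a species tree can be identified from aligned genomes with neither a molecular clock nor knowledge of the mixture of GTR processes acting on them. Suppose one haploid genome is sampled from each of at least three taxa, and that their genealogy follows the multispecies coalescent with recombination at a constant rate. Let each site evolve under its own GTR process, with a rate depending freely on time and on the edge of the species tree. Assume these processes are drawn from a common unknown distribution, independently of the genealogy, and independently of one another at sites far enough apart. Then the law of the alignment determines the rooted species tree, all of its edge lengths, and the population size function on every edge (Theorem \ref{thm:main}). The time unit is generations if the recombination rate is known, and is otherwise undetermined.

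A second result allows the species history to be any network, and lets the mixture and the recombination rate change from region to region according to a finite Markov chain. The law of the alignment then determines the distribution of rooted gene tree topologies (Theorem \ref{thm:genetrees}). Identifiability theorems that take gene tree topologies as their data, such as those of \cite{ADR11,Banos19,ABMR23}, therefore apply to unpartitioned sequences under this model. This is so even though a single locus, however long, does not determine its own gene tree when the mixture is unknown.

Our starting point is the observation of Allman, Long, and Rhodes \cite{ALR19} that the pattern frequency matrix of two sequences defines a quadratic form which decreases as their coalescence is delayed, and that this monotonicity survives mixing. They use it to compare \emph{different pairs of taxa}, which requires a clock. We use it to compare \emph{one pair at different places in the genome}, which does not. The probability that two taxa differ at a site is an unknown increasing function of their coalescent time there, so its rank is the rank of that time. These ranks have a joint law which does not involve the substitution process at all.

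A mismatch probability could be observed directly only from many independently evolving sites on one gene tree, and a recombining genome does not supply these. We show that the relevant moments are analytic in the distances between sites, with growth slow enough that their values at large integer distances determine their values at distance zero. Finally, the dependence of two-site ranks on distance measures time in generations, so that recombination takes the place of the molecular clock.

\smallskip

Earlier results for sequences under the coalescent restrict either the clock or the mixture. Those allowing arbitrary GTR mixtures assume ultrametricity, or a symmetry across classes that stands in for it \cite{ALR19,ALR23,ABR22}; see also \cite{CK15}. Without a clock, the topology is identifiable for a single substitution class \cite{DNR15,LK19,ALR19}. The method CASTER \cite{ZNM25} allows rates to vary across both sites and lineages, but its guarantees concern the unrooted topology and particular submodels of GTR. For non-ultrametric trees, an example in \cite[Section 7]{ALR19} shows that two classes are enough to mislead the log-det distance. The difficulty is not confined to that distance, since unrestricted mixtures on different trees can have identical site pattern frequencies \cite{SSH94,SV07,MMS08}.

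Several of our ingredients have precedents. Quantiles of distances across loci are used in \cite{MR17}, and in \cite{DMNR} to root a clockless species tree under a single Jukes--Cantor process. Jenkins and Song \cite{JS12} recover a two-locus sampling distribution from its expansion at loose linkage, using that it is rational in the recombination rate. Section \ref{sec:extrap} pursues the same idea for any number of sites and varying population sizes, where rationality fails. Correlations along genomes underlie demographic inference with a specified mutation model \cite{HCMS07,LD11}, and the decay of linkage disequilibrium has been used to date population splits \cite{MPGV11}. That serial dependence can make a nonparametric mixture identifiable is known for hidden Markov models \cite{GCR16}. We know of no published result identifying even the species tree topology under arbitrary GTR mixtures without a clock.

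\smallskip

Section \ref{sec:def} defines the models and shows that site pattern frequencies alone are insufficient. Section \ref{sec:analytic} proves an analytic property of the coalescent with recombination, which Section \ref{sec:extrap} uses to pass from distant sites to completely linked ones. The result for species trees is proved in Section \ref{sec:main}, and that for regional variation and networks in Section \ref{sec:networks}. Section \ref{sec:consistency} gives consistent estimators of the rooted topology and of internal edge lengths in coalescent units, under additional assumptions. Section \ref{sec:disc} discusses the limits of the results.

\section{Definitions and basic lemmas}\label{sec:def}

\subsection{Coalescent process with recombination}

A \emph{species network} on a set $X$ of $n\ge3$ taxa is a finite rooted directed acyclic graph with leaf set $X$, with an additional edge of infinite length above the root. Every other edge $e$ has a finite length $\tau_e$ in generations, which is positive unless $e$ enters a hybrid node. At each hybrid node, inheritance probabilities are assigned to the parent edges. A \emph{species tree} has no hybrid nodes, and each of its internal nodes has at least two children. Ultrametricity is never assumed.

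Each edge has a measurable population function $N_e(t)$, with $t$ measured upward from its child node. Functions that agree almost everywhere are regarded as equal. We assume that for some constant $B$ we have $1\le N_e(t)\le B$, and we take $B$ to bound the finite edge lengths too. Write $\ell_e=1/N_e$. The integral of $\ell_e$ along a path is its length in coalescent units.

Consider $J$ ordered sites, with recombination rate $\rho_j\ge0$ per generation in the gap between sites $j$ and $j+1$. The coalescent with recombination \cite{Hudson83} on the network is the following process, run backward in time. A \emph{lineage} is a nonempty subset of $X\times\{1,\dots,J\}$, and the lineage $\{x\}\times\{1,\dots,J\}$ starts at leaf $x$.
\begin{enumerate}
\item Each pair of lineages on an edge $e$ merges into its union at rate $\ell_e(t)$.
\item Each lineage is \emph{cut} at gap $j$ at rate $\rho_j$, into its parts at sites $\le j$ and at sites $>j$. Nothing happens if one part is empty.
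\item Lineages reaching a node are pooled. At a hybrid node each chooses a parent edge independently, using the inheritance probabilities.
\end{enumerate}
The history of $X\times\{j\}$ is the \emph{gene tree} $G_j$, which for us includes the coalescent times and the edges traversed. Restricting to a subset of the taxa or of the sites gives a process of the same kind, in which the rates of merged gaps are added. In particular each $G_j$ follows the usual (network) multispecies coalescent. If $\rho_j=0$ then $G_j=G_{j+1}$.

\subsection{Substitution model}

A \emph{class} is a substitution process on $k$ bases, acting on gene lineages according to their position in the network. We allow two kinds.
\begin{enumerate}
\item[(i)] A GTR rate matrix $Q$ with positive stationary distribution $\pi$, and positive locally integrable rate functions $\mu_e(t)$, one for each edge. The process is stationary, with rate matrix $\mu_e(t)Q$. Taking $Q=0$ gives an invariable class.
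\item[(ii)] Arbitrary locally integrable rate matrices $Q_e(t)$ with positive off-diagonal entries, and base distributions along the root edge which evolve according to them. We require that the Markov matrix $M$ of each directed path from a node to a leaf satisfy $\|M-I\|_2<1/\sqrt2$.
\end{enumerate}
Classes of the first kind are our main concern, and their rates may be arbitrarily large. The second kind shows that reversibility and stationarity can be dropped for sites far from saturation.

A \emph{mixture} $w$ is any probability distribution on classes that is not concentrated on invariable ones. It need not have finite support. Given $w$ and a gene tree, the \emph{mismatch probability} $H_{ab}$ is the probability that $a$ and $b$ have different bases at a site evolving on that gene tree under a class drawn from $w$.

\begin{lemma}\label{lem:mono}
Fix a mixture. Among gene trees in which the lineages of $a$ and $b$ follow given paths to the root and coalesce on a given edge $e$, the mismatch probability $H_{ab}$ is a continuous, strictly increasing function of the time $t$ of that coalescence.

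In particular, on a species tree $H_{ab}$ is a continuous, strictly increasing function of the time $T_{ab}$ from the species node $\MRCA(a,b)$ to the coalescence.
\end{lemma}

\begin{proof}
By dominated convergence it suffices to treat one class that is not invariable. Then $H_{ab}=1-\tr F$, where $F$ is the joint distribution of the bases of $a$ and $b$.

For kind (i) we use the diagonalization in \cite{ALR19}. With $\Pi=\diag(\pi)$, let $u_i$ be orthonormal eigenvectors of the symmetric matrix $\Pi^{1/2}Q\Pi^{-1/2}$. Their eigenvalues $\lambda_i$ are nonpositive and not all zero. We have $F=\Pi\exp(sQ)$, where $s$ is a constant plus $2\int_0^t\mu_e$. Thus $\tr F=\sum_i(u_i^T\Pi u_i)e^{\lambda_is}$, which is continuous and strictly decreasing in $t$.

For kind (ii), let $M(t)$ be the Markov matrix from the coalescence down to the child node of $e$, and let $M_a,M_b$ be those from that node to the leaves. Let $\pi(t)$ be the base distribution at the coalescence, and $\Pi=\diag(\pi(t))$. Then $F=M_a^TM^T\Pi MM_b$, with $M'=Q_eM$ and $\pi'=-\pi Q_e$ almost everywhere. If $q_{ij}$ are the entries of $Q_e(t)$ and $\delta_i$ are the standard row vectors, then
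$$Q_e^T\Pi+\Pi Q_e-\diag(\pi Q_e)=-\sum_{i\ne j}\pi_iq_{ij}(\delta_j-\delta_i)^T(\delta_j-\delta_i).$$
So with $v_{ij}=(\delta_j-\delta_i)M(t)\neq0$,
$$\frac d{dt}\tr F=-\sum_{i\ne j}\pi_iq_{ij}\,\langle v_{ij}M_a,v_{ij}M_b\rangle .$$
By the norm condition, $v_{ij}M_a$ and $v_{ij}M_b$ are nonzero and each makes an angle of less than $45^\circ$ with $v_{ij}$. Their inner product is therefore positive, and the derivative is negative.

On a species tree the paths are unique, and the functions for consecutive edges agree at the node between them.
\end{proof}

\subsection{Genomic models}

Observed sites lie at the integer points of the real line.

In the model $\G$ there is one mixture $w$, one recombination rate $r>0$ per site, and a finite dependence range $D$. The recombination rate between positions $y<y'$ is $r(y'-y)$. Each site has a class with law $w$, and the sequence of classes is independent of the genealogy. Any sites that are pairwise more than $D$ apart have mutually independent classes. Given the classes and gene trees, sites evolve independently. Nearby sites may have strongly dependent classes. For instance, they may share the class of a gene of length at most $D$.

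The model $\Greg$ adds regional variation of unbounded range, in the manner of \cite{FC96}. A stationary Markov chain $\xi_y$, $y\in\mathbb R$, takes values in a finite set of \emph{region types}, leaving each type at rate at most 1. Thus regions are at least one site long on average. Type $i$ has its own mixture $w_i$ and recombination rate $r_i>0$. Conditional on $\xi$ the model is as above, except that site $z$ has a class with law $w_{\xi_z}$, and the recombination rate between $y$ and $y'$ is $\int_y^{y'}r_{\xi_u}\,du$. The model $\G$ is the case of one type.

Let $Y_{ab}(z)$ indicate whether $a$ and $b$ differ at site $z$. We call the joint law of these indicators the \emph{mismatch law}, and use no other feature of the alignment. The gene tree and region type are defined at every real position $y$, and they determine an unobserved random vector $H(y)=(H_{ab}(y))_{a,b}$ of mismatch probabilities. Its law does not depend on $y$, and we write $H$ when the position is immaterial.

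\subsection{Identifiability}

A feature of a model is \emph{identifiable} if it agrees for any two parameter choices with the same mismatch law. The two choices need not share their mixtures, their region types, or the constants $B$ and $D$.

Concatenation, which keeps only the pattern frequencies of single sites, cannot give such a result. The following adapts to the coalescent a convexity argument familiar for gene trees \cite{SSH94,SV07,MMS08}.

\begin{prop}\label{prop:single}
Let $Q$ be a Kimura 3-parameter rate matrix with four distinct eigenvalues. There is one site pattern distribution $p^*$ which arises on every species tree on $X$, with any edge lengths and population functions, from some finite mixture of classes of kind (i) with rate matrix $Q$.
\end{prop}

\begin{proof}
Identify the bases with $\mathbb Z_2\times\mathbb Z_2$, and let $\lambda_\chi$ be the eigenvalue of $Q$ for the character $\chi$. All pattern distributions in question lie in the affine space of arrays that sum to 1 and are invariant under adding one group element to the bases of all taxa. Coordinates on this space are the Fourier coefficients indexed by the tuples $(\chi_x)_{x\in X}$ whose product is trivial and whose entries are not all trivial.

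On a star tree with edge lengths $s_x>0$, these coordinates are $\exp(\sum_x\lambda_{\chi_x}s_x)$. Together with the constant 1 they are linearly independent functions of $(s_x)$. So we may choose star tree distributions forming the vertices of a simplex of full dimension. Let $p^*$ be its barycenter.

Given a species tree, assign to each vertex a class whose rate integrates to $s_x$ on the pendant edge to $x$ and equals $\eta$ on all other edges. As $\eta\to0$ its pattern distribution under the coalescent tends to that vertex. For small $\eta>0$ the perturbed simplex still contains $p^*$.
\end{proof}

The same proof applies with the gene tree held fixed. Thus the limiting pattern frequencies of one locus do not determine its gene tree.

\section{An analytic lemma}\label{sec:analytic}

We now let the recombination rates be complex. For $\epsilon,A>0$ define
$$\Omega(\epsilon,A)=\{\rho:\operatorname{dist}(\rho_j,[0,\infty))<\epsilon\text{ for all }j\}\ \cup\ \{\rho:\re\rho_j>A\text{ for all }j\}\ \subset\ \mathbb C^{J-1}.$$
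This set is open, and it is connected since it is a union of two intersecting convex sets. Its second part will give uniqueness from integer points, and its first part will carry that uniqueness to $\rho=0$.

\begin{lemma}\label{lem:analytic}
There are constants $\epsilon,A,K>0$, depending only on $J$, $B$, and the graph of the species network, with the following property. For every measurable function $\Phi$ of $J$ gene trees with $|\Phi|\le1$, the expectation
$$\phi(\rho)=\EE\,\Phi(G_1,\dots,G_J),\qquad\rho\in[0,\infty)^{J-1},$$
extends to a holomorphic function on $\Omega(\epsilon,A)$ with $|\phi|\le K$.
\end{lemma}

\begin{proof}
Consider one edge, and write $\ell$ for $\ell_e$. The state on this edge is a partition $P$ into lineages of the subset of $X\times\{1,\dots,J\}$ that enters it. Let $P^\circ$ be the result of cutting every lineage at every gap. It records exactly the current states of the $J$ gene trees on the edge. Call a merger \emph{visible} if it changes $P^\circ$.

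The generator is $\ell(t)(C_0+C_1)+R(\rho)$. Here $R(\rho)$ generates the cuts and is linear in $\rho$, the matrix $C_1$ holds the off-diagonal entries for visible mergers, and $C_0$ holds the remaining merger entries, including the diagonal. Let $U(s,t)$ solve
$$\partial_tU=U\,(\ell(t)C_0+R(\rho)),\qquad U(s,s)=I.$$
It is entire in $\rho$, and is block diagonal with one block for each value of $P^\circ$. Call a block \emph{final} if no site is carried by two lineages. Every state of a non-final block admits a visible merger.

Use the $1$-norm $|\cdot|$ on row vectors and the induced norm on matrices. We claim that for suitable $\epsilon,A,K_1$ and all $\rho\in\Omega(\epsilon,A)$,
\begin{equation}\label{eq:claim}
\|U(s,t)\|\le
\begin{cases}
K_1\exp\big(-\tfrac12\int_s^t\ell\big)&\text{on a non-final block,}\\
K_1\exp(K_1(t-s))&\text{on a final block.}
\end{cases}
\end{equation}

First let $\rho=\rho^0+\delta$, with $\rho^0$ real and nonnegative and all $|\delta_j|<\epsilon$. At $\rho^0$ the matrix $U$ is substochastic, and on a non-final block its row sums are at most $\exp(-\int_s^t\ell)$. By Gronwall's inequality, adding $R(\delta)$ multiplies these bounds by at most $\exp(\|R(\delta)\|(t-s))$. Choosing $\epsilon$ so that $\|R(\delta)\|\le1/(2B)\le\ell/2$ gives \eqref{eq:claim}.

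Now let $\re\rho_j>A$ for all $j$, and fix a block. We use the explicit solution of the process of cuts alone (compare \cite{BB03}). For real nonnegative rates, its state at time $t$ is obtained by cutting each initial lineage at each gap $j$ independently with probability $1-e^{-t\rho_j}$. This holds because at most one fragment of an initial lineage spans a given gap. Hence
$$\exp(tR(\rho))=\sum_\alpha e^{-t\,\alpha\cdot\rho}E_\alpha,$$
a finite sum over nonnegative integer vectors $\alpha$, with the $E_\alpha$ independent of $t$ and $\rho$. Taking the $\rho_j$ rationally independent, the semigroup property shows that the $E_\alpha$ are idempotents, with $E_\alpha E_{\alpha'}=0$ for $\alpha\ne\alpha'$ and $\sum_\alpha E_\alpha=I$. Also $R(\rho)=-\sum_\alpha(\alpha\cdot\rho)E_\alpha$, which by linearity holds for complex $\rho$. Letting $t\to\infty$ with positive rates shows that every row of $E_0$ is the point mass at $P^\circ$. Therefore
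$$E_0C_0E_0=-\kappa E_0,$$
where $\kappa$ is the number of visible mergers available from $P^\circ$. On a non-final block $\kappa\ge1$.

Let $p(t)$ be a row of $U(s,t)$. Then
$$(pE_\alpha)'=-(\alpha\cdot\rho)\,pE_\alpha+\ell\,pC_0E_\alpha .$$
Put $f_0=|pE_0|$ and $f_1=\sum_{\alpha\ne0}|pE_\alpha|$, and let $\beta\ge1$ bound $\sum_\alpha\|C_0E_\alpha\|$ on all blocks. On any block $(f_0+f_1)'\le\beta(f_0+f_1)$, which gives the second bound in \eqref{eq:claim}. On a non-final block, almost everywhere,
$$f_0'\le-\ell f_0+\beta\ell f_1,\qquad f_1'\le-Af_1+\beta\ell(f_0+f_1).$$
Take $A=4\beta^2$ and $f=f_0+f_1/(2\beta)$. Since $\ell\le1$,
$$f'\le-\tfrac12\ell f_0+\big(\beta+\tfrac12-2\beta\big)\ell f_1\le-\tfrac12\ell f .$$
As $f$ is a norm of $p$ whose definition does not involve $\rho$, the claim follows.

An edge has $m\le J(n-1)$ visible mergers. For real rates, consider the density for them to occur at times $t_1<\dots<t_m$, with specified entering and exiting states and a specified sequence of blocks. It is an entry of
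$$U(0,t_1)\,\ell(t_1)C_1\,U(t_1,t_2)\cdots\ell(t_m)C_1\,U(t_m,\tau_e),$$
with the factors restricted to those blocks. On the root edge we stop on reaching a final block, and omit the last factor. All blocks but the last are non-final. So by \eqref{eq:claim} this entire function of $\rho$ is bounded on $\Omega(\epsilon,A)$ by a constant multiple of
$$\ell(t_1)\cdots\ell(t_m)\exp\Big(-\tfrac12\int_0^{t_m}\ell\Big),$$
whose integral over $t_1<\dots<t_m$ is at most $2^m$.

The blocks and times on all edges determine the gene trees. Thus $\phi(\rho)$ is a finite sum of integrals of $\Phi$ against products of these densities, one for each edge, and of inheritance probabilities. The integrands are holomorphic and have a common integrable bound on $\Omega(\epsilon,A)$, which proves the lemma.
\end{proof}

\section{From distant sites to completely linked sites}\label{sec:extrap}

We use Carlson's theorem \cite[Section 9.2]{Boas54} in the following form. If $f$ is holomorphic on a neighborhood of $\{\re z\ge0\}$, satisfies $|f(z)|\le Ce^{c|z|}$ on this half-plane for some $c<\pi$, and vanishes at $0,1,2,\dots$, then it vanishes on the half-plane.

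\begin{prop}\label{prop:extrap}
Under $\Greg$ on any species network, the joint law of $H(y_1),\dots,H(y_m)$ is identifiable for all real $y_1,\dots,y_m$.
\end{prop}

\begin{proof}
Fix pairs of taxa $a_1b_1,\dots,a_Jb_J$, with repetition allowed. For positions $y_1\le\dots\le y_J$ with gaps $g_j=y_{j+1}-y_j$, let
$$\psi(g)=\EE\prod_{j=1}^JH_{a_jb_j}(y_j).$$
If the positions are integers and all gaps exceed $D$, then these sites are independent given the genealogy and the region types. In that case
\begin{equation}\label{eq:observed}
\psi(g)=\EE\prod_{j=1}^JY_{a_jb_j}(y_j),
\end{equation}
which is determined by the mismatch law. This settles the case $J=1$, so let $J\ge2$.

Since the chain $\xi$ leaves each type at rate at most 1, it can be constructed by running a stationary discrete chain at the points of a Poisson process of rate 1. Condition on the number $\nu_j$ of these points in each gap. Their relative positions within the gaps are then uniform. So the types $\iota=(\xi_{y_j})_j$ and the mean recombination rates $\bar r_j$ over the gaps have a joint conditional law that does not depend on $g$. Writing $\EE_\nu$ for its expectation,
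$$\psi(g)=\sum_\nu\Big(\prod_je^{-g_j}\frac{g_j^{\nu_j}}{\nu_j!}\Big)\,\EE_\nu\,\phi_\iota(\bar r_1g_1,\dots,\bar r_{J-1}g_{J-1}).$$
Here $\phi_\iota$ is the function of Lemma \ref{lem:analytic} for the product of mismatch probabilities with types $\iota$.

Each $\bar r_j$ lies between the smallest and largest regional rates, $r_{\min}$ and $r_{\max}$. The series therefore converges locally uniformly on $\Omega(\epsilon/r_{\max},A/r_{\min})$ and extends $\psi$ holomorphically to it. Where all $\re g_j>A/r_{\min}$ it gives
$$|\psi(g)|\le K\exp\Big(\sum_j|g_j|\Big).$$

Now take two parameter choices with the same mismatch law, and let $f$ be the difference of their functions $\psi$. It is holomorphic on some $\Omega(\epsilon',A')$ contained in both domains. Let $m_0$ be an integer exceeding $A'$ and both dependence ranges. By \eqref{eq:observed}, $f$ vanishes at all integer vectors with entries at least $m_0$. Applying Carlson's theorem to one variable at a time shows that $f$ vanishes wherever all $\re g_j\ge m_0$. Since $\Omega(\epsilon',A')$ is connected, $f$ vanishes on $[0,\infty)^{J-1}$.

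Gaps may now be zero, so the two choices have the same mixed moments of the vectors $H(y)$ at any finite set of positions. These vectors are bounded, and their moments determine their joint law.
\end{proof}

\section{Main result for species trees}\label{sec:main}

Throughout this section we consider the model $\G$ on a species tree. For a pair $a,b$, let $\ell(t)$ be the inverse population size at time $t$ above $\MRCA(a,b)$, and let $L(t)=\int_0^t\ell$. Then $\PP(T_{ab}>t)=e^{-L(t)}$. If $\Psi_{ab}$ is the distribution function of $H_{ab}$, Lemma \ref{lem:mono} gives
\begin{equation}\label{eq:rank}
V_{ab}:=1-\Psi_{ab}(H_{ab})=e^{-L(T_{ab})}.
\end{equation}
The mixture does not appear on the right. By Proposition \ref{prop:extrap}, the joint law of the uniform variables $V_{ab}$ at any finite set of positions is identifiable.

One position suffices for the topology. Write $\spear(ab,cd)=12\,\EE(V_{ab}V_{cd})-3$ for the Spearman rank correlation of $H_{ab}$ and $H_{cd}$.

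\begin{lemma}\label{lem:spearman}
Suppose the species tree displays the rooted triple $((a,b),c)$, with a path of $x$ coalescent units from $\MRCA(a,b)$ to $\MRCA(a,c)$. Then
$$\spear(ac,bc)=1-\tfrac45e^{-x},\qquad \spear(ab,ac)=\spear(ab,bc)=\tfrac15e^{-2x}.$$
These formulas hold with $x=0$ for an unresolved triple. Thus $((a,b),c)$ is displayed if and only if $\spear(ac,bc)>1/5$.
\end{lemma}

\begin{proof}
First let $x=0$. In coalescent units the two waiting times $W_3,W_2$ are independent exponentials with rates 3 and 1. Two given pairs share their coalescence with probability $1/3$. The expected product of their variables $V$ is therefore
$$\EE e^{-2W_3}\Big(\tfrac13\EE e^{-2W_2}+\tfrac23\EE e^{-W_2}\Big)=\tfrac35\cdot\tfrac49=\tfrac4{15}.$$

In general put $\theta=e^{-x}$. The lineages of $a$ and $b$ coalesce below $\MRCA(a,c)$ exactly when $V_{ab}>\theta$. In that case $V_{ac}=V_{bc}$ is uniform and independent of $V_{ab}$. Otherwise the case $x=0$ applies, with $V_{ab}$ multiplied by $\theta$. Hence
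$$\EE(V_{ac}V_{bc})=\frac{1-\theta}3+\frac{4\theta}{15},\qquad \EE(V_{ab}V_{ac})=\frac{1-\theta^2}4+\frac{4\theta^2}{15},$$
and the formulas follow.
\end{proof}

To measure time in generations we use two positions, with recombination rate $\rho$ between them. Let $v$ be a node $d_a>0$ generations above a leaf $a$. In the process restricted to the taxon $a$, let $u_a^v(\rho)$ be the probability that its two sites lie in one lineage on reaching $v$.

\begin{lemma}\label{lem:linked}
\begin{enumerate}
\item The function $u_a^v$ is entire, and $e^{-yd_a}u_a^v(-y)$ has a positive limit as $y\to\infty$.
\item Its values on $[0,\infty)$ determine $d_a$ and the population function on the path from $a$ to $v$.
\item If $v'$ is above $v$, then $u_a^{v'}=\gamma_0+\gamma_1u_a^v$, where $\gamma_0,\gamma_1$ depend only on $\rho$ and on the length and population function of the path from $v$ to $v'$.
\end{enumerate}
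\end{lemma}

\begin{proof}
Place on the path independent Poisson processes of cut marks, with rate $\rho$, and of join marks, with rate the inverse population size. After a cut mark the two sites are apart, and after a join mark they are together. Let $S$ be the distance from $v$ down to the nearest join mark, or $d_a$ if there is none. The sites are together at $v$ exactly when this stretch has no cut mark, so
$$u_a^v(\rho)=\EE e^{-\rho S}.$$

As $0\le S\le d_a$, this function is entire, and the limit in (1) is $\PP(S=d_a)>0$. The Laplace transform determines the law of $S$. The maximum of its support is $d_a$, and its hazard rate on $[0,d_a)$ is the inverse population size, which gives (2). For (3), take $\gamma_1$ to be the probability of no mark between $v$ and $v'$, and $\gamma_0$ the probability that there is one and the highest is a join mark.
\end{proof}

\begin{lemma}\label{lem:twosite}
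Let $v=\MRCA(a,b)$. The joint laws of $V_{ab}$ at two positions, given for all $\rho\ge0$, determine the population function along the path above $v$ and the function $u_a^v+u_b^v$.
\end{lemma}

\begin{proof}
Restrict the process to $a$ and $b$. For $i=0,1,2$, let $p_i(t)$ be the probability that at time $t$ above $v$ neither site has coalesced and exactly $i$ lineages carry both sites. There are then $4-i$ lineages. Counting mergers and cuts gives the standard equations \cite{SC97}
\begin{align*}
p_2'&=-(2\rho+\ell)p_2+\ell p_1,\\
p_1'&=2\rho p_2-(\rho+3\ell)p_1+4\ell p_0,\\
p_0'&=\rho p_1-6\ell p_0.
\end{align*}
As in the moment equations of \cite{HR68}, a change of basis makes recombination diagonal. With $m_2=p_2$, $m_1=2p_2+p_1$, and $m_0=p_2+p_1+p_0$,
\begin{equation}\label{eq:moments}
\begin{aligned}
m_2'&=-2\rho m_2+\ell(-3m_2+m_1),\\
m_1'&=-\rho m_1+\ell(4m_2-5m_1+4m_0),\\
m_0'&=\ell(m_2-2m_0).
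\end{aligned}
\end{equation}
The two taxa are independent below $v$, so
$$m_2(0)=u_a^vu_b^v,\qquad m_1(0)=u_a^v+u_b^v,\qquad m_0(0)=1.$$
Thus each $m_i(t;\rho)$ is continuous in $t$ and entire in $\rho$.

Let $d=d_a+d_b$ be the length in generations of the path from $a$ to $b$. We claim that for every $t\ge0$,
\begin{equation}\label{eq:type}
\lim_{y\to\infty}\frac1y\log m_2(t;-y)=d+2t .
\end{equation}
To see this, set $\tilde m_i(t)=e^{-y(d+2t)}m_i(t;-y)$. These functions satisfy \eqref{eq:moments} with the three recombination terms replaced by $0$, $-y\tilde m_1$, and $-2y\tilde m_0$. By Lemma \ref{lem:linked} their initial values are bounded for $y\ge0$, and $\tilde m_2(0)$ tends to some $c>0$. Gronwall's inequality bounds all three on any bounded time interval, uniformly in $y\ge0$. The second equation then gives $\tilde m_1(t)=O(e^{-yt}+1/y)$ on that interval, so $\int_0^t|\tilde m_1|\to0$. From the first equation, $\tilde m_2(t)\to ce^{-3L(t)}>0$, which proves \eqref{eq:type}.

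Let $T,T'$ be the coalescent times at the two positions. They are equal exactly when two lineages that each carry both sites merge before either site has coalesced. Hence
$$\PP\big(L(T)=L(T')\le x\big)=\int_0^{L^{-1}(x)}\ell(t)\,m_2(t;\rho)\,dt=\int_0^xm_2(L^{-1}(s);\rho)\,ds .$$
The left side is known by \eqref{eq:rank}. So $m_2(L^{-1}(x);\rho)$ is known for all $x\ge0$ and $\rho\ge0$, and therefore for all complex $\rho$. By \eqref{eq:type} we know $d+2L^{-1}(x)$. Subtracting its value at $x=0$ gives $L^{-1}$, and thus $\ell$.

Now $m_2(t;\rho)$ is known as a function of $t$. The first equation in \eqref{eq:moments} gives $m_1(t;\rho)$ for almost all $t$, and continuity gives $m_1(0;\rho)=u_a^v+u_b^v$.
\end{proof}

\begin{thm}\label{thm:main}
Consider the model $\G$ on a species tree with at least three taxa, with known recombination rate $r$. Then the rooted topology, the length in generations of every edge, and the population function on every edge, including the pendant edges and the edge above the root, are identifiable.

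If $r$ is unknown, the topology, the lengths $r\tau_e$, and the functions $t\mapsto rN_e(t/r)$ are identifiable.
\end{thm}

\begin{proof}
By Proposition \ref{prop:extrap} and Lemma \ref{lem:spearman}, every rooted triple is identifiable, along with its internal length in coalescent units. These determine the rooted topology and the length $x_e$ in coalescent units of each internal edge.

Two positions at distance $g$ have $\rho=rg$, so Proposition \ref{prop:extrap} also supplies the laws needed in Lemma \ref{lem:twosite}. Every internal node $v$ is the most recent common ancestor of some pair. We therefore know the population function along the path above $v$, and its function $L$. Unless $v$ is the root, the edge $e$ just above it has length $\tau_e=L^{-1}(x_e)$. This identifies all parameters except those of the pendant edges.

Given a leaf $a$, choose two other leaves $b,c$, and let $v'=\MRCA(a,b,c)$. For each of the three pairs, Lemma \ref{lem:twosite} gives the sum of the two functions $u$ at the most recent common ancestor of that pair. The path from there to $v'$ consists of edges already identified. So Lemma \ref{lem:linked}(3) gives
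$$u_a^{v'}+u_b^{v'},\qquad u_a^{v'}+u_c^{v'},\qquad u_b^{v'}+u_c^{v'},$$
and hence $u_a^{v'}$. By Lemma \ref{lem:linked}(2) we obtain the length and population function of the path from $a$ to $v'$. Removing its known internal edges leaves those of the pendant edge.

If $r$ is unknown, Proposition \ref{prop:extrap} still applies. The remaining steps are unchanged if time is measured in units of $1/r$ generations, in which the recombination rate is 1.
\end{proof}

\section{Regional variation and species networks}\label{sec:networks}

With several region types, or several routes through a network, $H_{ab}$ is no longer a single function of a coalescent time, and \eqref{eq:rank} fails. What remains is that two pairs sharing a coalescence have mismatch probabilities confined to finitely many curves.

\begin{thm}\label{thm:genetrees}
Under $\Greg$ on any species network, the distribution of the rooted gene tree topology at a site is identifiable. So is the joint distribution of these topologies at any finite set of sites.
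\end{thm}

\begin{proof}
At a fixed site, let $\Delta$ record the region type, the path to the root followed by each taxon's lineage, the gene tree topology, and the edge on which each coalescence occurs. It takes finitely many values. Given any value of positive probability, the $n-1$ coalescent times have a joint density. By Lemma \ref{lem:mono}, each $H_{ab}$ is then a continuous, strictly increasing function of the time at which $a$ and $b$ coalesce. In particular the law of $H_{ab}$ has no atoms.

Fix $a,b,c$, and let $\omega$ be the product of the laws of $H_{ac}$ and $H_{bc}$. When the gene tree displays $((a,b),c)$, the pairs $ac$ and $bc$ have the same coalescence. So on this event $(H_{ac},H_{bc})$ lies in a finite union $\Gamma$ of graphs of continuous increasing functions. By Fubini's theorem, $\omega(\Gamma)=0$.

Now condition on a value of $\Delta$ that does not display $((a,b),c)$. The two coalescences are distinct, and their times have a density on $\mathbb R^2$. Such a density vanishes almost everywhere on the set where the product of its marginal densities vanishes. The joint law of the times is thus absolutely continuous with respect to the product of its marginals. This property is preserved by applying a function to each coordinate, so it holds for the conditional law of $(H_{ac},H_{bc})$. Conditional marginals are absolutely continuous with respect to unconditional ones. Hence this conditional law is absolutely continuous with respect to $\omega$.

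Take two parameter choices with the same mismatch law. By Proposition \ref{prop:extrap} they have the same measure $\omega$, so the union $\Gamma^*$ of their sets $\Gamma$ is $\omega$-null. Under both choices, then, almost surely
$$\text{the gene tree displays }((a,b),c)\iff(H_{ac},H_{bc})\in\Gamma^* .$$
Rooted triples determine a rooted tree. So under both choices the topology at position $y$ is almost surely the same measurable function of $H(y)$. Applying Proposition \ref{prop:extrap} once more completes the proof.
\end{proof}

\begin{cor}\label{cor:transfer}
Any feature that is identifiable within a class of species networks from the distribution of gene tree topologies, under the network multispecies coalescent with one sample per taxon, is identifiable within that class under $\Greg$. In particular, among species trees, the rooted topology and the internal edge lengths in coalescent units are identifiable under $\Greg$.
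\end{cor}

\begin{proof}
The first statement is immediate. For the second, a species triple with internal length $x$ is displayed on a gene tree with probability $1-\frac23e^{-x}$, and each alternative with probability $\frac13e^{-x}$ \cite{PN88}.
\end{proof}

Generic identifiability transfers in the same way, with genericity required only of the coalescent parameters. For example, the reduced unrooted tree of blobs of a binary network is generically identifiable from gene quartet probabilities \cite{ABMR23}, and hence under $\Greg$.

\section{Consistent inference}\label{sec:consistency}

Identifiability concerns a law, whereas the data form a single alignment. Averages along that alignment converge because distant gene trees are nearly independent. We include a proof of this familiar fact for our setting.

\begin{lemma}\label{lem:mixing}
Consider $J$ sites on a species tree. Let $\Phi_1$ and $\Phi_2$ be functions, bounded by 1, of the gene trees to the left and to the right of gap $j$, respectively. Then $|\Cov(\Phi_1,\Phi_2)|\le K'/\rho_j$, where $K'$ does not depend on $\rho$.
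\end{lemma}

\begin{proof}
Run all edges on a common time axis, inserting each leaf at its own height. Call a lineage \emph{mixed} if it carries sites from both sides of gap $j$. Let $Z_t$ count the mixed lineages, and let $\zeta$ be the time at which all $J$ gene trees are complete. Then $\EE\zeta$ is bounded independently of $\rho$, since $\zeta$ is a maximum of $J$ single-site times.

The left and right restrictions of the process are each Markov with respect to the full history. So the conditional expectation of $\Phi_i$ given the history to time $t$ is a bounded martingale of finite variation, which jumps only when the corresponding restriction does and is constant after $\zeta$. The covariance is the expected sum of the products of simultaneous jumps of these two martingales. Both restrictions jump at once only when two mixed lineages merge, which occurs at rate at most $nJZ_t$. Therefore
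$$|\Cov(\Phi_1,\Phi_2)|\le4nJ\;\EE\int_0^\zeta Z_t\,dt .$$

Cuts at gap $j$ lower $Z_t$ by one at rate $\rho_jZ_t$. No cut raises it, and each merger or inserted leaf raises it by at most one. Mergers occur at total rate at most $\binom{nJ}2$, so
$$\rho_j\,\EE\int_0^\zeta Z_t\,dt\le n+\binom{nJ}2\EE\zeta. \qedhere$$
\end{proof}

\begin{thm}\label{thm:consistent}
For a binary species tree, the rooted topology and the internal edge lengths in coalescent units can be estimated consistently, with no knowledge of the mixture, in each of the following settings.
\begin{enumerate}
\item The data are $m$ independent non-recombining loci of $q$ sites each, whose classes are as in $\G$ with one common mixture, and $m,q\to\infty$ at any relative rates.
\item The data are $m\to\infty$ consecutive sites of one alignment under $\G$, and a number $B$ is known which bounds the population sizes, the finite edge lengths, $D$, $r$, and $1/r$.
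\end{enumerate}
\end{thm}

\begin{proof}
It suffices to find an estimate of the law of $H$ that converges weakly, in probability. Indeed, for independent copies $H,H',H''$,
$$\spear(ac,bc)=12\,\PP(H'_{ac}\le H_{ac},\ H''_{bc}\le H_{bc})-3,$$
and this functional is weakly continuous at any law whose marginals have no atoms. By Lemma \ref{lem:spearman}, the largest of the three estimated correlations for a triple then selects its topology with probability tending to 1, and
\begin{equation}\label{eq:estimator}
x=-\log\Big(\tfrac54\big(1-\spear(ac,bc)\big)\Big)
\end{equation}
gives a consistent estimate of its internal length.

In setting (1), compute at each locus the proportion of sites at which each pair differs. Given the gene tree, this proportion has mean $H_{ab}$ and variance at most $(2D+1)/q$. The empirical law of these vectors over the independent loci is therefore a suitable estimate.

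In setting (2), fix a moment of $H$. It is the value $\psi(0)$ of a function $\psi$ as in the proof of Proposition \ref{prop:extrap}, and here $\psi(g)=\phi(rg)$. There are finitely many topologies on $X$. So Lemma \ref{lem:analytic} gives constants, depending only on $n$, $J$, and $B$, such that $\psi$ belongs to the set $\mathcal F$ of holomorphic functions on $\Omega(\epsilon/B,AB)$ bounded by $K$. By Montel's theorem, $\mathcal F$ is compact under locally uniform convergence.

List the integer gap vectors with all entries greater than $B$ as $g^{(1)},g^{(2)},\dots$, and put
$$\|f\|_*=\sum_i2^{-i}|f(g^{(i)})|.$$
The uniqueness argument in Proposition \ref{prop:extrap} shows that $\|f-\tilde f\|_*$ is a metric on $\mathcal F$. It is continuous, so by compactness it induces the topology of $\mathcal F$.

Let $\hat\psi(g^{(i)})$ be the average of the product in \eqref{eq:observed} over all placements of these gaps in the alignment, or 0 if none fits. By Lemma \ref{lem:mixing} the covariance between two placements tends to 0 with their separation. Thus $\|\hat\psi-\psi\|_*\to0$ in probability. Choose $\hat f\in\mathcal F$ minimizing $\|\hat f-\hat\psi\|_*$. Then $\|\hat f-\psi\|_*\le2\|\hat\psi-\psi\|_*$, so $\hat f(0)\to\psi(0)$ in probability.

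Every moment of $H$ is now consistently estimated. List the moments, and choose a probability measure on $[0,1]^{\binom n2}$ minimizing $\sum_i2^{-i}\min(1,\eta_i)$, where $\eta_i$ is the absolute difference between its $i$th moment and the estimate. These measures form a weakly compact set and are determined by their moments. So the same argument shows that the minimizer converges to the law of $H$.
\end{proof}

\begin{remark}
The estimator in setting (1) is simple: compute pairwise distances at each locus, rank each pair's distances across loci, and correlate the ranks. For finite mixtures of GTR classes, the determinant lemma of \cite[Section 3]{ALR19} shows that the log-det distance is also strictly increasing in $T_{ab}$. It therefore has the same limiting ranks as the proportion of mismatches, and may be used in its place.
\end{remark}

\section{Discussion}\label{sec:disc}

Without a clock, unrestricted GTR mixtures can make the concatenated site pattern frequencies of all species trees identical. We have shown that under $\G$ the law of the alignment nevertheless determines all parameters of the multispecies coalescent, up to the time unit set by the recombination rate. Under $\Greg$ it still determines the distribution of gene tree topologies, on any network. The information comes from the variation of coalescent times along the genome. If every site had the same gene tree and an independent class, the sites would be independent, and the argument of Proposition \ref{prop:single} would rule out identifiability.

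In exchange for assuming little about substitution across lineages, we make assumptions about its variation along the genome. Classes are independent of the genealogy, and their long-range dependence arises only through a finite Markov chain of regions. The genealogy is neutral, and recombination is by crossing over alone. We have not treated linked selection or gene conversion. Edge lengths in generations and population functions are identified here only for trees under $\G$, and whether this extends to $\Greg$ or to networks remains open.

The results also differ in how close they are to a method. Formula \eqref{eq:estimator} is explicit, but applying it directly needs long non-recombining loci sharing one mixture. The estimator for a single recombining genome rests on analytic continuation, for which we prove no rate of convergence and expect severe ill-conditioning in general. The limit \eqref{eq:type} is a tool for proving identifiability, not a practical way to date a divergence. It would be valuable to learn how much sequence is needed when recombination is slow enough that only a short extrapolation is required.

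\end{document}
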